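\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\PPL}{\mathrm{PPL}}
\newcommand{\WER}{\mathrm{WER}}
\allowdisplaybreaks

\begin{document}

\title{Tight Per-Token Classification Error Bounds for Sequences under Low Bayes Error Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A classifier that decides with a trained model in place of the true distribution generally makes more errors than the Bayes decision rule. Yang, Eminyan, Schl\"uter and Ney bounded this error mismatch by the Kullback--Leibler divergence for tasks with low Bayes error. For sequences of length $N$, their bound compares the error per token with the divergence of the whole sequence, so it weakens as $N$ grows. In this work, we determine the trade-off between the error mismatch and the divergence per token. The new bound depends on one parameter $\tau$, the memory of the model posterior. It holds for every true distribution and every bounded position-wise loss, and it is attained up to an additive $\log 2$ per sequence for every $N$. It contains the earlier theorem as the case $N=1$ and improves the sequence bound by a factor of at least $N/(1+2\tau)$. We then treat the Levenshtein distance between sequences of variable length. For models with bounded error propagation, we bound the word error rate by the per-word perplexity. The coefficients are independent of sentence length and vocabulary size, and are optimal up to absolute constants.
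\end{abstract}

\section{Introduction}
In automatic speech recognition (ASR) and other classification tasks, models are trained with the cross-entropy (CE) loss and judged by their error rate. The excess of the CE over its minimum is the Kullback--Leibler (KL) divergence between the true and the model distribution. The excess of the error rate over the Bayes error is called the error mismatch. An inequality between the two states how much accuracy a given CE guarantees.

Such inequalities were given by Ney \cite{ney}, and the tight one for unconstrained distributions is due to Nussbaum-Thom, Schl\"uter et al.\ \cite{nussbaum,schlueter}. Yang et al.\ found the tight bound when the Bayes error is below a threshold \cite{yang24}. In \cite{yang25}, they extended it to class priors and to equal-length sequences under the Hamming distance, and used it to relate language model (LM) perplexity (PPL) to word error rate (WER). The sequence-level mismatch has since been used to study unsupervised training \cite{yang26}, and the empirical relation between PPL and WER \cite{klakow} has been re-examined for current systems \cite{zeineldeen}. Two gaps separate the theory from these measurements. First, PPL is measured per word, and after this normalization the bound of \cite{yang25} tends to zero with the sentence length. Second, WER is defined by a Levenshtein alignment, whose Bayes error can be far below the Hamming one.

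Related inequalities are known in other fields. Bounds that improve with low Bayes error hold for cost-sensitive classification \cite{fk}, with non-tight constants. Variance-dependent bounds for autoregressive models appear in imitation learning \cite{fbm}, and the regret of minimum Bayes risk decoding has been bounded by a Wasserstein distance \cite{ichihara}. That weak dependence gains a factor of order $N$ is familiar from concentration of measure \cite{marton,samson,rio}. Le\'on and Perron \cite{leon} showed that two-state chains are extremal for Hoeffding bounds on reversible Markov chains, and the function $g_\tau$ below is the rate function of the symmetric two-state chain. To our knowledge, neither the tight per-token bound for a given Bayes error nor a length-independent bound in terms of the Levenshtein Bayes error was known. This work makes the following contributions:
\begin{itemize}
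\item A per-token bound for all bounded position-wise losses, without Markov or stationarity assumptions, which contains Theorem~1 and the sequence bound of \cite{yang25} (Theorem~\ref{thm:main})
\item A proof of its tightness for all error rates and all values of the model memory, also for class priors (Theorem~\ref{thm:tight})
\item A length-independent bound for the Levenshtein distance, with examples that match it up to constants (Theorems~\ref{thm:lev} and~\ref{thm:levtight})
\end{itemize}

\section{Statistical Measures}
Let $X$ be a discrete observation and $c_1^N$ a sequence over a finite set $\mathcal C$ of classes. The true distribution is $pr(c_1^N,X)$ and the model is $q(c_1^N,X)$. A posterior model is covered by setting $q(X)=pr(X)$. At each position a decision $a_n$ is taken from a finite set, and the loss is
\begin{equation}
L[a_1^N,c_1^N]=\frac1N\sum_{n=1}^N \ell(a_n,c_n),\qquad 0\le \ell\le 1 .
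\end{equation}
The 0-1 loss $\ell$ gives the averaged Hamming distance, and $N=1$ is ordinary classification. The Bayes decision $\ba^*(X)$ minimizes the expected loss under $pr(\cdot|X)$, and the model-based decision $\ba^q(X)$ minimizes it under $q(\cdot|X)$. Ties may be broken arbitrarily. Their expected losses under $pr$ are $E_*$ and $E_q$, and the error mismatch is $\Delta_q=E_q-E_*\ge0$.

We use natural logarithms and assume that $D=D_{\mathrm{KL}}(pr\parallel q)$ is finite. Observations with $pr(X)=0$ are ignored. If $D(X)$ is the divergence between the two posteriors given $X$, the chain rule gives
\begin{equation}\label{eq:chain}
D\ge\sum_X pr(X)\,D(X).
\end{equation}
We also use the standard consequence of Jensen's inequality that, for any distributions $p,p'$ and any function $\phi$,
\begin{equation}\label{eq:dv}
\E_p\,\phi\le D_{\mathrm{KL}}(p\parallel p')+\log\E_{p'}\exp\phi .
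\end{equation}

Let $q_m$ denote the model marginal at position $m$. We define the \emph{memory} of the model as
\begin{equation}\label{eq:tau}
\tau(X)=\max_{n,\,c_1^n}\ \sum_{m=n+1}^N\ \sum_{c}\big|q_m(c|c_1^n,X)-q_m(c|X)\big|,\qquad \tau_q=\sup_X\tau(X),
\end{equation}
where $c_1^n$ ranges over prefixes with $q(c_1^n|X)>0$. This is a dependence coefficient of the kind used in \cite{rio}. It measures how much a prefix changes the later token posteriors once the observation is known. It is finite for every model and places no restriction on the true posterior. It is zero if $N=1$, or if the tokens are independent given $X$ under the model.

\section{Classification Error Bounds}
\subsection{Existing Error Bounds}
Let $g(u)=\frac{1+u}{2}\log(1+u)+\frac{1-u}{2}\log(1-u)$. For the 0-1 loss and $N=1$, the bound of \cite{nussbaum,schlueter} is $D\ge g(\Delta_q)$. If $E_*\le t<1/2$, then Theorem~1 of \cite{yang25}, proved in \cite{yang24}, states that
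\begin{equation}\label{eq:old}
D\ge h_t(\Delta_q):=w_t\,g(\Delta_q/w_t),\qquad w_t=\min\{\Delta_q+2t,\,1\}.
\end{equation}
For sequences under the Hamming distance, \cite{yang25} obtains the same right-hand side. It never exceeds $\log 2$, whereas $D$ typically grows in proportion to $N$.

\subsection{Error Bound with Model Memory}
For $\tau\ge0$, put $\kappa=1+2\tau$ and $\theta=\tau/(1+\tau)$, and define
\begin{equation}\label{eq:gtau}
g_\tau(u)=\int_0^u\arsinh\frac{z}{\kappa\sqrt{1-z^2}}\,dz,\qquad 0\le u\le1 .
\end{equation}
For $\tau=0$ the integrand is $\frac12\log\frac{1+z}{1-z}$, so $g_0=g$. We read $w\,g_\tau(\Delta_q/w)$ as $0$ when $w=0$.

\begin{theorem}\label{thm:main}
Let $\tau\ge\tau_q$ and $w=\min\{E_*+E_q,\ 2-E_*-E_q\}$. For every true distribution and every loss $\ell$ with values in $[0,1]$,
\begin{equation}\label{eq:main}
D\ \ge\ N\,w\,g_\tau(\Delta_q/w).
\end{equation}
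In particular, if $E_*\le t$, then
\begin{equation}\label{eq:maint}
\frac DN\ \ge\ h_{t,\tau}(\Delta_q):=w_t\,g_\tau(\Delta_q/w_t)\ \ge\ \frac{h_t(\Delta_q)}{1+2\tau}.
\end{equation}
\end{theorem}

For $N=1$ we may take $\tau=0$. Then \eqref{eq:maint} extends \eqref{eq:old} from the 0-1 loss to every loss in $[0,1]$, and \eqref{eq:main} is strictly stronger than \eqref{eq:old} when $E_*+E_q>1$ and $\Delta_q>0$. A whole sequence may be regarded as one class. Hence \eqref{eq:old} holds for any sequence loss in $[0,1]$, whatever the memory. For position-wise losses, the two uses of the theorem together give
\begin{equation}
D\ge\max\Big\{1,\frac{N}{1+2\tau_q}\Big\}\,h_t(\Delta_q).
\end{equation}
Only the Bayes error averaged over positions has to be at most $t$.

The proof needs two lemmas. For $0\le\lambda<1/(1+\tau)$, let
\begin{equation}
A_\pm=\frac{1\pm\lambda(1+\tau)}{1\pm\lambda\tau},\qquad P_\pm=\big(1\pm\lambda(1+\tau)\big)(1\pm\lambda\tau).
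\end{equation}
Note that $0<A_-\le1\le A_+$ and $A_+A_-\le1$.

\begin{lemma}\label{lem:dual}
For $0\le u\le 1$,
\begin{equation}
g_\tau(u)=\sup_\lambda F(u,\lambda),\qquad F(u,\lambda)=\frac{1+u}{2}\log A_++\frac{1-u}{2}\log A_- .
\end{equation}
For $u<1$, the supremum is attained where $P_+/P_-=(1+u)/(1-u)$. Moreover, $g_\tau(1)=\log(1+1/\kappa)$.
\end{lemma}

\begin{proof}
Let $u<1$. We have $\partial_\lambda F=\frac{1+u}{2P_+}-\frac{1-u}{2P_-}$, and $P_+/P_-$ increases from $1$ to $\infty$ with positive derivative. This identifies the maximizer, which depends smoothly on $u$. The maximum is $0$ at $u=0$. Since $\partial_\lambda F=0$ at the maximizer, the derivative of the maximum in $u$ is $s=\frac12\log(A_+/A_-)$. Direct computation gives
\[
\sinh s=\frac{A_+-A_-}{2\sqrt{A_+A_-}}=\frac{\lambda}{\sqrt{P_+P_-}},\qquad
\frac{u}{\sqrt{1-u^2}}=\frac{P_+-P_-}{2\sqrt{P_+P_-}}=\frac{\kappa\lambda}{\sqrt{P_+P_-}} .
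\]
Thus $s$ is the integrand of \eqref{eq:gtau} at $z=u$. As $F$ is continuous and nondecreasing in $u$, the case $u=1$ follows by exchanging the suprema over $u<1$ and $\lambda$. Finally, $A_+$ increases to $1+1/\kappa$ as $\lambda\to1/(1+\tau)$.
\end{proof}

The second lemma is the main step. The term $G_n$ is the usual correction in Gordin's martingale approximation \cite{gordin}. We use it in a linear factor outside the exponential, which avoids any loss in the constants.

\begin{lemma}\label{lem:mart}
Let $Z_1,\dots,Z_N\in[-1,1]$ be adapted to a filtration $(\mathcal F_n)$ with $\mathcal F_0$ trivial. Suppose that $\E Z_n\le0$ for all $n$, and that
\[
G_n=\sum_{m>n}\big(\E[Z_m|\mathcal F_n]-\E Z_m\big)
\]
satisfies $|G_n|\le\tau$ for all $n$. Put $Z_n^\pm=\max\{\pm Z_n,0\}$ and $f_n=A_+^{Z_n^+}A_-^{Z_n^-}$. Then $\E\prod_{n=1}^N f_n\le1$.
\end{lemma}

\begin{proof}
For $A>0$ and $z\in[0,1]$, convexity gives $A^z\le1+(A-1)z$. At most one of $Z_n^+,Z_n^-$ is nonzero, and $0<1-\lambda\tau\le1+\lambda G_n\le1+\lambda\tau$. Hence
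\[
f_n\le1+\frac{\lambda Z_n^+}{1+\lambda\tau}-\frac{\lambda Z_n^-}{1-\lambda\tau}\le1+\frac{\lambda Z_n}{1+\lambda G_n}.
\]
By the definition of $G_n$, we have $\E[Z_n+G_n|\mathcal F_{n-1}]=G_{n-1}+\E Z_n\le G_{n-1}$. Therefore
\[
\E\big[f_n(1+\lambda G_n)\,\big|\,\mathcal F_{n-1}\big]\le\E\big[1+\lambda(Z_n+G_n)\,\big|\,\mathcal F_{n-1}\big]\le1+\lambda G_{n-1}.
\]
So $(1+\lambda G_n)\prod_{m\le n}f_m$ is a supermartingale. The claim follows because $G_0=G_N=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $X$ and let $Z_n=\ell(a_n^q,c_n)-\ell(a_n^*,c_n)$, with $\mathcal F_n$ generated by $c_1^n$. Under $q(\cdot|X)$, each $Z_n$ has nonpositive mean, since $\ba^q$ minimizes the model risk at every position. By \eqref{eq:tau}, $|G_n|\le\tau$. Define
\[
v(X)=\frac1N\sum_n\E_{pr}\big[|Z_n|\,\big|X\big],\qquad \Delta(X)=\frac1N\sum_n\E_{pr}[Z_n|X].
\]
Lemma~\ref{lem:mart} and \eqref{eq:dv} with $\phi=\sum_n\log f_n$ give
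\begin{equation}\label{eq:local}
\frac{D(X)}N\ge\frac{v(X)+\Delta(X)}2\log A_++\frac{v(X)-\Delta(X)}2\log A_- .
\end{equation}
Let $v=\sum_Xpr(X)v(X)$. We average \eqref{eq:local} over $X$ and use \eqref{eq:chain} and $A_+A_-\le1$. For every $w'\ge v$, this yields
\begin{equation}\label{eq:lines}
\frac DN\ge\frac{w'+\Delta_q}2\log A_++\frac{w'-\Delta_q}2\log A_- .
\end{equation}
By Lemma~\ref{lem:dual}, the supremum of the right-hand side over $\lambda$ is $w'g_\tau(\Delta_q/w')$.

For $x,y\in[0,1]$ we have $|x-y|\le\min\{x+y,2-x-y\}$, so $\Delta_q\le v\le w$. Also $w\le w_t$ if $E_*\le t$. The choices $w'=w$ and $w'=w_t$ give \eqref{eq:main} and the first inequality of \eqref{eq:maint}. The second follows from \eqref{eq:gtau}, because concavity gives $\arsinh(y/\kappa)\ge\arsinh(y)/\kappa$ for $y\ge0$.
\end{proof}

The worst case over observations can be replaced by an average. Observations on which the two decisions agree receive no weight in it.

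\begin{corollary}
If $v>0$, Theorem~\ref{thm:main} also holds with $\tau=\frac1v\sum_Xpr(X)\,v(X)\,\tau(X)$.
\end{corollary}

\begin{proof}
Let $u<1$ and $r=\sqrt{\kappa^2(1-u^2)+u^2}$. Differentiating \eqref{eq:gtau} gives $\partial_\kappa g_\tau=-u^2/(\kappa(\kappa+r))$ and
\[
\partial_u^2g_\tau=\frac1{(1-u^2)r},\qquad
\partial_u\partial_\kappa g_\tau=-\frac u{\kappa r},\qquad
\partial_\kappa^2g_\tau=\frac{u^2}{\kappa^2r}\Big(1-\frac{\kappa^2u^2}{(\kappa+r)^2}\Big)\ge\frac{u^2(1-u^2)}{\kappa^2r}.
\]
The Hessian is positive semidefinite, so $g_\tau(u)$ is jointly convex in $(u,\tau)$, up to $u=1$ by continuity. Applying \eqref{eq:local} with $\tau(X)$ gives $D(X)\ge Nv(X)\,g_{\tau(X)}(\Delta(X)/v(X))$. Jensen's inequality with weights $pr(X)v(X)/v$ then gives $D\ge Nv\,g_\tau(\Delta_q/v)$. This implies \eqref{eq:lines}, and the proof ends as before.
\end{proof}

\subsection{Tightness of the Bound}
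\begin{theorem}\label{thm:tight}
Let $N\ge1$, $\tau\ge0$ and $0\le e_*<e_q\le1$. Put $w=\min\{e_*+e_q,2-e_*-e_q\}$ and $u=(e_q-e_*)/w$. For the 0-1 loss, there are distributions with $\tau_q\le\tau$ and $q(X|c_1^N)=pr(X|c_1^N)$ such that
\begin{equation}\label{eq:attained}
D=w\big(g(u)+(N-1)g_\tau(u)\big)\le N\,w\,g_\tau(u)+\log2 .
\end{equation}
Their errors $(E_*,E_q)$ equal $(e_*,e_q)$ if $e_*+e_q\le1$, and can be made arbitrarily close to $(e_*,e_q)$ otherwise.
\end{theorem}

\begin{proof}
Take two observations with $pr(X_1)=q(X_1)=w$ and $pr(X_0)=q(X_0)=1-w$. Let $\lambda$ be the maximizer in Lemma~\ref{lem:dual}, with $\lambda=1/(1+\tau)$ if $u=1$. Given $X_1$, both posteriors are Markov chains on the classes $\pm1$:
\begin{equation}\label{eq:example}
\begin{aligned}
q(c_1)&=\tfrac12, & q(c'|c)&=\tfrac12(1+\theta cc'),\\
pr(c_1)&=\tfrac12(1+uc_1),\qquad & pr(c'|c)&=q(c'|c)\,\frac{1+\lambda(1+\tau)c'}{1+\lambda\tau c}.
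\end{aligned}
\end{equation}
The true transitions are normalized because $\theta(1+\tau)=\tau$. The initial probabilities $pr(\pm1)$ are proportional to $P_\pm$, so detailed balance holds and the true chain is stationary. The first token therefore contributes $g(u)$ to $D(X_1)$, and each transition contributes $F(u,\lambda)=g_\tau(u)$. The model mean of $c_m$ given $c_1^n$ is $\theta^{m-n}c_n$, so $\tau(X_1)=\sum_{k=1}^{N-1}\theta^k\le\tau$. The Bayes decision is $+1$ at every position. The model marginals are uniform, and we let the model decide for $-1$.

Given $X_0$, both posteriors draw the tokens independently and uniformly from $K$ further classes. Then $D(X_0)=\tau(X_0)=0$, which proves \eqref{eq:attained}. The errors are
\[
E_*=\tfrac12w(1-u)+(1-w)(1-1/K),\qquad E_q=E_*+wu .
\]
Take $K=1$ if $e_*+e_q\le1$, and let $K\to\infty$ otherwise. Under both distributions, $X$ is the same function of $c_1^N$.
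\end{proof}

The tie in this example is not essential. Give $c_1$ the model mean $-\epsilon$, or every $c_n$ if $\tau=0$. For small $\epsilon>0$, the decision becomes unique, $\tau_q\le\tau$ still holds, and $D$ changes arbitrarily little.

The choice $e_*=\min\{t,(1-\Delta_q)/2\}$ shows that $h_{t,\tau}$ is the largest lower bound on $D/N$ that is valid for all $N$. The factor $1/(1+2\tau)$ in \eqref{eq:maint} is also optimal, since $g_\tau(u)/g(u)\to1/\kappa$ as $u\to0$. Finally, letting $\tau\to\infty$ in \eqref{eq:attained} gives $D\to w\,g(u)$ for every $N$. Thus no bound that grows with $N$ can hold for all models.

\subsection{Linear Approximation of the Bound}
Let $E_*\le t$ with $0<t<1/2$. In \eqref{eq:lines}, choose $w'=\Delta_q+2t$ and $\lambda=(1-2t)/(1+\tau)$. Then $A_+\ge(2-2t)/(1+\theta)$ and $A_+A_-\ge4t(1-t)$, so
\begin{equation}\label{eq:linear}
\frac DN\ge\Delta_q\log\frac{2-2t}{1+\theta}+t\log\big(4t(1-t)\big).
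\end{equation}
For $\theta=0$, the right-hand side is the linear bound that \cite{yang25} gives for $D$ itself. As $t\to0$, the slope tends to $\log\frac2{1+\theta}=g_\tau(1)$, which is optimal by Theorem~\ref{thm:tight}. Since $D/N$ is the excess CE per token, \eqref{eq:linear} bounds the token error rate linearly by the per-token CE.

\subsection{Error Bound for Class Priors}\label{sec:prior}
Following \cite{yang25}, we isolate the effect of an LM $q(c_1^N)$ by pairing it with the true acoustic model, so that $q(c_1^N,X)=q(c_1^N)\,pr(X|c_1^N)$. Then $D$ is the divergence between the priors. Let $\PPL$ and $\PPL_*$ be the per-word perplexities of the LM and of the true prior. Theorem~\ref{thm:main} becomes
\begin{equation}
\log\frac{\PPL}{\PPL_*}\ge h_{t,\tau}(\Delta_q),
\end{equation}
whereas \eqref{eq:old} gives only $h_t(\Delta_q)/N$. The distributions of Theorem~\ref{thm:tight} have this form, so the bound remains tight for class priors.

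In some cases the LM alone controls the memory. Suppose that $pr(X|c_1^N)=\prod_npr(x_n|c_n)$ and that the LM is a strictly positive bigram, with
\[
\Gamma=\max_{a,a',b,b'}\frac{q(b|a)\,q(b'|a')}{q(b'|a)\,q(b|a')}.
\]
Then $\tau_q\le\sqrt\Gamma-1$ for all $N$, by Birkhoff's contraction argument \cite{birkhoff}, which we recall. The posterior is a Markov chain with transitions proportional to $q(b|a)\psi_n(b)$, where $\psi_n$ collects the acoustic score and the backward sum. For $\Gamma=1$ all rows coincide. Otherwise, the likelihood ratio $y$ of two rows has mean $1$ under the second row and lies in an interval $[r,\Gamma r]$. Bounding $(1-y)^+$ by its chord shows that the total variation distance of the rows is at most
\[
\frac{(1-r)(\Gamma r-1)}{(\Gamma-1)r}=\frac{\Gamma+1-\Gamma r-1/r}{\Gamma-1}\le\frac{\sqrt\Gamma-1}{\sqrt\Gamma+1}=:\vartheta .
\]
Two copies of the chain can thus be coupled to differ after $k$ steps with probability at most $\vartheta^k$. Hence $\tau_q\le2\sum_{k\ge1}\vartheta^k=\sqrt\Gamma-1$.

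\section{Error Bound for the Levenshtein Distance}
We now let the word sequence $\bc$ have variable length. We assume an upper limit on the length, but no constant depends on it. The loss is the Levenshtein distance $d(\ba,\bc)$. The decisions $\ba^*(X)$ and $\ba^q(X)$ minimize its expectation over all strings $\ba$, under the true and the model posterior respectively. Their expected numbers of word errors per sentence are $W_*$ and $W_q$.

Both posteriors are factorized into next-symbol distributions over $\mathcal C\cup\{\$\}$, where $\$$ ends the sentence. For a prefix $\by$, let $pr(\by,X)$ be the probability that $X$ is observed and $\bc$ begins with $\by$. Let $R_\ba(\by)=\E_q[d(\ba,\bc)\,|\,\by,X]$ be the model risk of $\ba$ given this prefix. We say that the model has \emph{error propagation} at most $\rho$ if
\begin{equation}\label{eq:rho}
|R_\ba(\by c)-R_\ba(\by c')|\le\rho
\end{equation}
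for all $X$ and $\ba$, and all extensions $\by c,\by c'$ of positive model probability. This is analogous to recoverability in imitation learning \cite{ross,fbm}, but it is imposed on the model only. By the triangle inequality, \eqref{eq:rho} holds if the two completed sentences can be coupled with expected Levenshtein distance at most $\rho$. At fixed length, it holds with $\rho=1$ for independent tokens, and with $\rho=1/(1-\vartheta)$ for the bigram posterior of Section~\ref{sec:prior}.

A very unlikely symbol, such as a premature sentence end, can make $\rho$ large. We therefore also consider a condition that weights each symbol by its probability. With $\hat c$ a most probable next symbol under the model, it requires for all $X$, $\ba$ and $\by$ that
\begin{equation}\label{eq:rhoexp}
\sum_{c\ne\hat c}q(c|\by,X)\exp\frac{|R_\ba(\by c)-R_\ba(\by\hat c)|}{\rho}\le2\big(1-q(\hat c|\by,X)\big).
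\end{equation}

\subsection{Error Bound with Bounded Error Propagation}
\begin{theorem}\label{thm:lev}
If the model satisfies \eqref{eq:rho}, then for every true distribution
\begin{equation}\label{eq:lev}
W_q-W_*\le\rho\,\big(5.2\sqrt{W_*D}+2D\big).
\end{equation}
If it satisfies \eqref{eq:rhoexp} instead, the same holds with $7.3$ and $4$ in place of $5.2$ and $2$.
\end{theorem}

A low Levenshtein Bayes error does not imply low errors at fixed positions, because one insertion shifts all later words. The next lemma shows that it does make the next word predictable from the true prefix. The proof applies the weighted majority method \cite{lw} to alignments that edit only at mismatches, as in \cite{ukkonen}. Restricting to these alignments avoids logarithmic factors in the length and the vocabulary size.

\begin{lemma}\label{lem:predict}
For every string $\ba$ and every distribution $p$ on strings of bounded length,
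\begin{equation}
\sum_{\by\in\mathcal C^*}p(\by)\Big(1-\max_cp(c|\by)\Big)\le3\log3\cdot\E_p\,d(\ba,\bc),
\end{equation}
where $p(\by)$ is the probability that $\bc$ begins with $\by$.
\end{lemma}

\begin{proof}
We read $\bc\$$ from left to right and maintain a list of weighted hypotheses. Each hypothesis is a suffix $\bb$ of $\ba$. It predicts its first symbol, or $\$$ if it is empty. Initially the list contains only $\ba$, with weight $1$. When a word $c$ is read, a hypothesis that predicted $c$ drops its first symbol and keeps its weight. Any other hypothesis $\bb$ is replaced by the following successors, each with $1/9$ of its weight:
\begin{enumerate}
\item $\bb$ itself;
\item $\bb$ without its first symbol, if $\bb$ is nonempty;
\item the part of $\bb$ after the first occurrence of $c$, if there is one.
\end{enumerate}
When $\$$ is read, the weights of the nonempty hypotheses are divided by $9$.

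We first show that the final total weight is at least $9^{-d(\ba,\bc)}$. Let $c\br$ be the unread part of $\bc$. If $\bb=c\bb'$, then $d(\bb',\br)=d(\bb,c\br)$, since a common first symbol does not affect the Levenshtein distance. If $\bb$ does not begin with $c$, we claim that some successor $\bb'$ satisfies
\begin{equation}\label{eq:progress}
d(\bb',\br)\le d(\bb,c\br)-1 .
\end{equation}
Write $\bb_{>i}$ for $\bb$ without its first $i$ symbols, and fix an optimal alignment of $\bb$ with $c\br$. If $c$ is inserted, the first successor satisfies \eqref{eq:progress}. Otherwise $c$ is aligned with some $b_k$ after $k-1$ deletions.
\begin{itemize}
\item If $b_k\ne c$, the cost is $k+d(\bb_{>k},\br)\ge1+d(\bb_{>1},\br)$, so the second successor works.
\item If $b_k=c$, the first occurrence of $c$ has an index $i$ with $2\le i\le k$. The cost is $k-1+d(\bb_{>k},\br)\ge i-1+d(\bb_{>i},\br)$, so the third successor works.
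\end{itemize}
When $\$$ is read, a nonempty hypothesis has distance at least $1$ from the empty remainder. Hence along some line of successors, the weight is divided by $9$ at most $d(\ba,\bc)$ times.

Let $\epsilon_n$ be the fraction of the total weight that predicts the $n$-th symbol wrongly. This step multiplies the total weight by at most $1-\epsilon_n+\epsilon_n/3\le\exp(-2\epsilon_n/3)$. Therefore $\sum_n\epsilon_n\le\frac32\log9\cdot d(\ba,\bc)=3\log 3\cdot d(\ba,\bc)$. The weights before step $n$ depend only on the prefix $\by$ already read, so $\E_p[\epsilon_n|\by]\ge1-\max_cp(c|\by)$. Taking expectations proves the lemma.
\end{proof}

\begin{lemma}\label{lem:tv}
Let $p,p'$ be distributions on a finite set. Put $V=\frac12\sum_c|p(c)-p'(c)|$, $\epsilon=1-\max_cp(c)$ and $\delta=D_{\mathrm{KL}}(p\parallel p')<\infty$. Then $V\le\sqrt{2\epsilon\delta}+\delta$.
\end{lemma}

\begin{proof}
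Either $\{c:p(c)>p'(c)\}$ or its complement omits a given mode of $p$. Call this set $U$, and put $x=p(U)\le\epsilon$ and $y=p'(U)$, so that $V=|x-y|$. The terms $p(c)\log\frac{p(c)}{p'(c)}-p(c)+p'(c)$ are nonnegative and sum to $\delta$. The log-sum inequality on $U$ thus gives $\delta\ge x\log(x/y)-x+y$.

If $x=0$, this reads $V\le\delta$. If $0<y\le x$, it gives $\delta\ge\int_y^x\frac{x-z}z\,dz\ge V^2/(2x)$. If $y>x>0$, put $z=\log(y/x)$. Then $\delta\ge x(e^z-1-z)\ge xz^2/2$, and so $V\le\delta+xz\le\delta+\sqrt{2x\delta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lev}]
We may assume $D>0$. For each pair $(\by,X)$, let $V$, $\epsilon$ and $\delta$ be the quantities of Lemma~\ref{lem:tv} for $p=pr(\cdot|\by,X)$ and $p'=q(\cdot|\by,X)$. Write $\langle\phi\rangle=\sum_X\sum_{\by\in\mathcal C^*}pr(\by,X)\,\phi(\by,X)$, and put $T=\langle\epsilon\rangle$. The chain rule gives $\langle\delta\rangle\le D$. Lemma~\ref{lem:predict} with $\ba=\ba^*(X)$, Lemma~\ref{lem:tv} and the Cauchy--Schwarz inequality give
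\begin{equation}\label{eq:TV}
T\le3\log3\cdot W_*,\qquad\langle V\rangle\le\sqrt{2TD}+D .
\end{equation}

For fixed $X$, let $Q=R_{\ba^q}-R_{\ba^*}$. At the empty prefix $Q\le0$, by the choice of $\ba^q$. At a complete sentence, $Q(\bc\$)=d(\ba^q,\bc)-d(\ba^*,\bc)$. In between, $Q(\by)=\sum_cq(c|\by,X)Q(\by c)$. We telescope $Q$ along the true sentence, as in the performance difference lemma \cite{kakade}, and obtain
\begin{equation}\label{eq:telescope}
W_q-W_*\le\Big\langle\sum_c\big(pr(c|\by,X)-q(c|\by,X)\big)\,Q(\by c)\Big\rangle .
\end{equation}
Under \eqref{eq:rho}, the values $Q(\by c)$ for fixed $\by$ lie in an interval of length $2\rho$. The inner sum is then at most $2\rho V$. Now \eqref{eq:TV} and $2\sqrt{6\log3}<5.2$ give \eqref{eq:lev}.

Under \eqref{eq:rhoexp}, let $Y(c)=(Q(\by c)-Q(\by\hat c))/(2\rho)$. Convexity of the exponential and \eqref{eq:rhoexp} for $\ba^q$ and $\ba^*$ give
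\[
\E_{p'}\big[e^{|Y|}-1\big]\le1-p'(\hat c)\le\epsilon+V .
\]
For $0<s\le1$, the power series shows that $e^{sY}-1-sY\le s^2(e^{|Y|}-1)$. With \eqref{eq:dv} and $\log z\le z-1$, it follows that
\[
s\,(\E_pY-\E_{p'}Y)\le\delta+s^2(\epsilon+V).
\]
By \eqref{eq:TV}, $\langle\epsilon+V\rangle\le(\sqrt T+\sqrt D)^2$. We insert these bounds into \eqref{eq:telescope} with $s=\sqrt D/(\sqrt T+\sqrt D)$ and get $W_q-W_*\le4\rho(\sqrt{TD}+D)$. The claim follows from $4\sqrt{3\log3}<7.3$.
\end{proof}

\subsection{Tightness of the Coefficients}
\begin{theorem}\label{thm:levtight}
Let $\rho\ge1$ be an integer and $\alpha,\alpha'\ge0$. Suppose that $W_q-W_*\le\alpha\sqrt{W_*D}+\alpha'D$ holds for all vocabularies, all true distributions and all models satisfying \eqref{eq:rho}. Then $\alpha\ge\rho$ and $\alpha'\ge2\rho-1$.
\end{theorem}

\begin{proof}
We use one observation and sentences of length $N$ whose $n$-th word is $(n,\sigma_n)$ with $\sigma_n=\pm1$. Let $S=\sum_n\sigma_n$, and let $\ba^\pm$ be the two sentences with constant sign. For any string $\ba$, the distance $d(\ba,\bc)$ is at least $\max\{|\ba|,N\}$ minus the number of positions of $\ba$ whose word occurs in $\bc$. In particular, $d(\ba^\pm,\bc)$ equals the Hamming distance $(N\mp S)/2$. In both models below, every $\sigma_n$ is uniform. Every string then has model risk at least $\max\{|\ba|,N\}-|\ba|/2\ge N/2$, so we may take $\ba^q=\ba^-$.

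For $\alpha'$, let the signs follow \eqref{eq:example} with $u=1$ and $\tau=\rho-1$. Two copies of the model chain can be coupled to differ after $k$ steps with probability $\theta^k$. As $\sum_{k\ge0}\theta^k=\rho$, condition \eqref{eq:rho} holds. Here $W_*=0$, $W_q=N$ and
\[
D=\log2+(N-1)\log\Big(1+\frac1{2\rho-1}\Big)\le\log2+\frac N{2\rho-1}.
\]
Letting $N\to\infty$ gives $\alpha'\ge2\rho-1$.

For $\alpha$, we use a Wright--Fisher process with $\rho$ blocks of $M$ signs, so that $N=\rho M$. Let $B_i$ be the sum of block $i$, with $B_0=0$. Given the earlier blocks, the model draws the signs of block $i$ independently with mean $B_{i-1}/M$. Then $(B_i)$ is a martingale. Under the monotone coupling, flipping one sign leaves the rest of its block unchanged and changes one sign on average in each later block. Thus \eqref{eq:rho} holds.

The martingale increments have variance $M(1-\E_qB_{i-1}^2/M^2)=M(1-1/M)^{i-1}$. Since $S=\sum_i(\rho-i+1)(B_i-B_{i-1})$,
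\[
\frac{\E_qS^2}N=\frac1\rho\sum_{i=1}^\rho(\rho-i+1)^2\Big(1-\frac1M\Big)^{i-1}\ge\frac{\rho^2}4
\]
for large $M$. Take $pr(\bc)=q(\bc)(1+\eta S)$ with small $\eta>0$. Comparing $\ba^*$ with $\ba^+$ shows that $W_*\le N/2$ and $W_q-W_*\ge\eta\,\E_qS^2$. Moreover, $D=\frac12\eta^2\,\E_qS^2+O(\eta^3)$. Letting $\eta\to0$ gives $\alpha\ge2\sqrt{\E_qS^2/N}\ge\rho$.
\end{proof}

\subsection{Word Error Rate and Perplexity}
Let $\bar N$ be the mean reference length, so that $\WER=W_q/\bar N$ and $\WER_*=W_*/\bar N$. With the true acoustic model, and perplexities normalized by $\bar N$, we have $D/\bar N=\log(\PPL/\PPL_*)$. Both sides of \eqref{eq:lev} are homogeneous of degree one in $(W_*,W_q,D)$. Dividing by $\bar N$ therefore gives, under \eqref{eq:rho},
\begin{equation}
\WER\le\WER_*+5.2\,\rho\sqrt{\WER_*\log\frac{\PPL}{\PPL_*}}+2\rho\log\frac{\PPL}{\PPL_*}.
\end{equation}
By the inequality of arithmetic and geometric means, for every $\eta>0$,
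\begin{equation}
\WER\le(1+\eta)\,\WER_*+\Big(2\rho+\frac{7\rho^2}\eta\Big)\log\frac{\PPL}{\PPL_*}.
\end{equation}
This is a linear relation of the type proposed in \cite{yang25}, now for the alignment-based WER, the per-word perplexity and sentences of variable length. For an end-to-end model, the same inequalities hold with the excess CE per word in place of $\log(\PPL/\PPL_*)$. They are upper bounds for minimum Bayes risk decisions, and do not imply the empirical power law of \cite{klakow,zeineldeen}.

\section{Conclusion}
This work determined the tight trade-off between the error mismatch and the KL divergence per token, for a given Bayes error and model memory and for all bounded position-wise losses. The result contains the earlier bound for low Bayes error and strengthens its sequence version by a factor proportional to the length when the memory is bounded. For the Levenshtein distance, a bound independent of length and vocabulary size was proved, with the optimal order of dependence on error propagation. The exact constants in that bound remain open, and the sizes of $\tau_q$ and $\rho$ in trained ASR systems remain to be measured.

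\end{document}
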